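\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\chap}[1]{\bigskip\begin{center}\large\bf #1\end{center}}
\newcommand{\lead}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Dimension and Uniform Norm in ReLU Network Approximation\\[2mm]
{\Large Sharp estimates for functions with integrable Fourier transform}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

\medskip\noindent
For a function $f$ of $d$ variables with integrable Fourier transform, Davis and Motamed obtain $L^2$-accuracy $\eps$ with a ReLU network whose width and depth satisfy $WL^{1/3}\lesssim d\|f\|_\infty^2\eps^{-2}$, up to logarithms. This paper improves the estimate in two directions. First, up to logarithms, $d+\sqrt d\,B/\eps$ parameters are sufficient, and necessary in the worst case. Here $B$ is a weighted Fourier norm which, on the cube, is comparable to $\|\hat f\|_1$ for bounded frequencies and is dominated by the first-order spectral Barron norm. The construction also lowers the exponent of $1/\eps$ in the bound on $WL^{1/3}$ from $2$ to the optimal value $1/3$. Second, the width need not grow with $d$. For periodic targets, the optimal width in high dimension is $\|f\|_\infty\|\hat f\|_1\eps^{-2}$ up to logarithms, whereas Monte Carlo sampling gives $\|\hat f\|_1^2\eps^{-2}$. A corresponding bound, with a second Fourier moment, holds without periodicity on every convex body.

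\medskip\noindent
{\it keywords:} ReLU networks, error-complexity analysis, Barron functions, dimension dependence, Pisot numbers

\lead{Intended audience.} The proofs assume graduate-level probability and Fourier analysis. The results quoted from learning theory and convex geometry are stated where they are used.

\chap{Prologue: The scope of this paper}

The main ReLU estimate of Davis and Motamed \cite[Theorem 4]{DM} raises two questions.
\begin{enumerate}
\item {\it Dimension.} Its constant is linear in $d$. What is the smallest possible network size, as a function of the dimension and the accuracy together?
\item {\it Uniform norm.} It is governed by $\|f\|_\infty$, while sampling arguments are governed by the larger quantity $\|\hat f\|_1$. How much does a small uniform norm help?
\end{enumerate}
{\bf Chapter 1} treats the first question, and {\bf Chapter 2} treats the second for the network width. Each contains an upper bound, its proof, and a lower bound. {\bf Chapter 3} lists what remains open. All results concern the existence of networks; training is not considered.

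\chap{Chapter 1: Error-complexity analysis and the dimension}

\section{Target function space}

Let $S$ be the set of nonzero real functions $f\in L^1(\R^d)$ with $\hat f\in L^1(\R^d)$. We use the continuous representative $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}d\omega$ and write
$$
F=\|f\|_{L^\infty(\R^d)},\qquad A=\|\hat f\|_{L^1(\R^d)}\ge F .
$$
Throughout, $|\cdot|$ is the Euclidean norm, $\log$ has base $2$, and $C,c>0$ are absolute constants that may change between occurrences.

\lead{Background and overview.} The setting of \cite{DM} is the restriction of $f\in S$ to a compact domain $X$, with $F$ comparable to $\|f\|_{L^\infty(X)}$ and with bounded frequencies. Theorem 4 there provides a network with $L^2(X)$-error $\eps$, width $W>2d+2$ and depth $L$ such that
\begin{equation}\label{old}
WL^{1/3}\le C_f\,F^2\eps^{-2}\log^{4/3}(1/\eps).
\end{equation}
The factor $C_f$ is linear in $d$ and logarithmic in $F$, $A$ and the frequencies. An earlier estimate, for $WL$, appears in \cite{DGM}.

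\lead{Works on related function spaces.} Barron's shallow networks \cite{Barron} use $\mathcal O(d\eps^{-2})$ parameters when $\int|\omega||\hat f|$ is bounded. Depth allows weaker moment conditions \cite{BN,LM}. Song, Ko and Hong \cite{SKH} need only a logarithmic moment, with width $d+4$ and depth $\mathcal O(\eps^{-2})$. For a moment of order $s$, Ma and Yang \cite{MY} obtain about $\eps^{-2d/(d+2s)}$ parameters, and ask whether very deep networks can do better. In all these bounds the exponent of $1/\eps$ equals $2$, or tends to $2$ as $d$ grows.

\section{A complexity estimate}

\lead{Assumptions.} Let $X\subseteq[-1,1]^d$ be compact, let $\rho$ be any probability measure on $X$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. Normalized Lebesgue measure gives the setting of \eqref{old}. ``The cube'' means $X=[-1,1]^d$ with this measure. Define
$$
|\omega|_\rho=\inf\Big\{s>0:\int e^{(\omega\cdot x)^2/s^2}d\rho\le2\Big\},\qquad
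w(\omega)=1+\min\{|\omega|_\rho,\sqrt d\},\qquad B=\int w|\hat f|\,d\omega .
$$
Every $f\in S$ has $A\le B\le 2\sqrt d\,A$. We always have $|\omega|_\rho\le2\sup_X|\omega\cdot x|$. On the cube $|\omega|_\rho\le|\omega|$, because $\omega\cdot x$ is subgaussian with variance proxy $|\omega|^2/3$. Given $0<\eps\le A$, choose any cutoff $R\ge1$ with
\begin{equation}\label{cut}
\int_{|\omega|>R}|\hat f|\,d\omega\le\eps/4,\qquad\text{and put}\qquad \Lambda=\log(2dRB/\eps).
\end{equation}

\lead{ReLU networks.} A network $\Phi$ realizes $f_\Phi=T_L\circ\sigma\circ\dots\circ\sigma\circ T_0$, with affine maps $T_i$ and $\sigma(t)=\max\{t,0\}$. Its depth is $L$, its width $W$ is the size of its largest hidden layer, and $P$ is its number of nonzero weights and biases. Padding with zero neurons gives the uniform-width networks of \cite{DM}.

\begin{theorem}\label{main}
For every $f\in S$ and $0<\eps\le A$, the accuracy $\|f-f_\Phi\|\le\eps$ is achieved by
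\begin{enumerate}
\item[(a)] a network with $P\le C\Lambda^3\,\big(d+\sqrt d\,B/\eps\big)$;
\item[(b)] a network with $W\le Cd$ and $L\le C\Lambda^3B/\eps$, so that
$$
WL^{1/3}\le C\,d\,\Lambda\,(B/\eps)^{1/3}.
$$
\end{enumerate}
\end{theorem}

Apart from logarithms, part (b) implies \eqref{old} for all $\eps\le F(F/B)^{1/5}$, and it is smaller by a factor of order $\eps^{5/3}$ as $\eps\to0$. Some restriction on $\eps$ is unavoidable; see Remark~\ref{asym}.

On the cube, if $\hat f$ is supported in $|\omega|\le R$, then $B\le(1+R)A$. If $B_1=\int(1+|\omega|)|\hat f|<\infty$, we may take $R=4B_1/\eps$, and part (a) gives
\begin{equation}\label{barron}
P\le C\big(d+\sqrt d\,B_1/\eps\big)\log^3(2dB_1/\eps).
\end{equation}
The leading term is the square root of Barron's entire parameter count, including its factor $d$. In particular, $d\log^3(2d)$ parameters, up to a constant, already give accuracy $B_1/\sqrt d$.

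\section{Proof of the complexity estimate}

Put $M=B/\eps\ge1$ and $\tau=1/(100M)$. The proof has four steps.

\smallskip\noindent{\bf Step 1.} Approximate $f$ by a cosine sum with few terms of large weight $w$.

\noindent{\bf Step 2.} Express each phase, modulo $2\pi$, as an affine function of the input digits that is usually small.

\noindent{\bf Step 3.} Store a block of cosines in the fractional part of one algebraic integer.

\noindent{\bf Step 4.} Add these integers in a network, and take the fractional part only once.

\smallskip
Step 1 is a weighted form of Maurey's sampling argument \cite{Barron}. Step 4 uses bit extraction \cite{BMM,Yar} and a balancing of two costs in the manner of \cite{PS}. The gain in $d$ comes from Steps 2 and 3. Writing a cosine as a product over the input digits would give a polynomial of degree about $d$. We use degree about $w$, and arrange that the length of the resulting numbers is only linear in the degree.

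\subsection*{Step 1: A weighted cosine sum}

\begin{lemma}\label{sample}
There is a sum $g(x)=\sum_{j=1}^na_j\cos(\omega_j\cdot x+\beta_j)$, with $a_j>0$, $|\omega_j|\le R$ and $|\beta_j|\le\pi$, such that
$$
\|f-g\|\le\eps/2,\qquad\sum_ja_j\le4A,\qquad n\le\sum_jw(\omega_j)^2\le CM^2 .
$$
\end{lemma}

\begin{proof}
Let $d\mu=|\hat f|1_{|\omega|\le R}\,d\omega$ and $f_R=\int\cos(\omega\cdot x+\arg\hat f(\omega))\,d\mu$. Then $|f-f_R|\le\eps/4$. Put $I=\int w^{-1}d\mu$ and $B_0=\int w\,d\mu\le B$. By Cauchy--Schwarz, $IB_0\ge(3\eps/4)^2$, so $n=\lceil64IB_0/\eps^2\rceil\le66IB_0/\eps^2$.

Draw the $\omega_j$ independently from $d\mu/(Iw)$, and set $a_j=Iw(\omega_j)/n$ and $\beta_j=\arg\hat f(\omega_j)$. Then $\E g=f_R$ and
$$
\E\|f_R-g\|^2\le\frac{IB_0}n\le\frac{\eps^2}{64},\qquad\E\sum_ja_j\le A,\qquad\E\sum_jw(\omega_j)^2=\frac{nB_0}I\le66M^2 .
$$
With positive probability, none of the three quantities exceeds four times its mean.
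\end{proof}

\subsection*{Step 2: Phases as functions of digits}

Choose an integer $b\le C\Lambda$ with $2\pi(db+1)R\,2^{-b}\le\tau$, and let $D=db$. Let $\xi=\xi(x)\in\{0,1\}^D$ list the first $b$ binary digits of the numbers $(x_i+1)/4$. These digits define a truncated point $\tilde x$, affine in $\xi$, and
\begin{equation}\label{trunc}
|\omega_j\cdot(x-\tilde x)|\le R\sqrt d\,2^{2-b}\le\tau .
\end{equation}

\begin{lemma}\label{phase}
There are affine functions $y_j=\theta_{j0}+\sum_{l=1}^D\theta_{jl}\xi_l$ with $|\theta_{jl}|\le2\pi R\sqrt d$ and $y_j\equiv\omega_j\cdot\tilde x+\beta_j\pmod{2\pi}$, and a set $E\subseteq X$ with $\rho(E)\le\tau^2$, such that
$$
|y_j|\le C_0\,w(\omega_j)\Lambda\qquad\text{for all $j$ and all $x\notin E$}.
$$
Here $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $j$, write $w=w(\omega_j)$, and start from $y_j=\omega_j\cdot\tilde x+\beta_j$. If $|\omega_j|_\rho\le\sqrt d$, keep this function. Markov's inequality gives $\rho\{|\omega_j\cdot x|>t\}\le2e^{-t^2/w^2}$, and $|y_j-\omega_j\cdot x|\le\pi+\tau$.

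Otherwise $w\ge\sqrt d$. Replace each coefficient, independently, by one of its two representatives modulo $2\pi$ in $[-2\pi,2\pi)$, with probabilities that make its mean zero. For each $x$, Hoeffding's inequality bounds the probability of $|y_j|>t$ by $2\exp(-ct^2/(w^2\Lambda))$, since $D+1\le Cw^2\Lambda$. By Fubini's theorem, some choice gives the same bound for $\rho\{|y_j|>t\}$.

Since $\log(n/\tau^2)\le C\Lambda$, in both cases $\rho\{|y_j|>C_0w\Lambda\}\le\tau^2/n$ for large $C_0$. Take the union over $j$.
\end{proof}

\subsection*{Step 3: A block of cosines in one algebraic integer}

Define the Chebyshev polynomials $V_i\in\Z[t]$ by
\begin{equation}\label{cheb}
V_0=2,\qquad V_1=t,\qquad V_{i+1}=tV_i-V_{i-1}.
\end{equation}
They satisfy $V_i(2\cos\phi)=2\cos i\phi$. Hence $|V_i|\le2$ and $|V_i'|\le i^2$ on $[-2,2]$. Also $|V_i(t)|\le2(1+|t|)^i$ on $\R$.

The classical fact behind Pisot numbers is that an algebraic integer equals, modulo one, minus the sum of its other conjugates. The next lemma lets us prescribe those conjugates.

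\begin{lemma}\label{pisot}
For integers $m\ge1$ and $N\ge8$ there are real numbers $\vartheta,\zeta_1,\dots,\zeta_m$ with the following properties.
\begin{enumerate}
\item[(i)] $Q(\vartheta)+\sum_jQ(\zeta_j)\in\Z$ for every $Q\in\Z[t]$.
\item[(ii)] For all $v_1,\dots,v_m\in[-N,N]$ there is $Q\in\Z[t]$ with
$$
\max_j|Q(\zeta_j)-v_j|\le2m/N,\qquad|Q(\vartheta)|\le(mN)^{Cm}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the monic integer polynomial $(t-N)V_m(t)+1$. At the points $2\cos(\pi i/m)$, $0\le i\le m$, the values of $V_m$ are alternately $2$ and $-2$. The polynomial therefore has a root $\zeta_j$ between each two consecutive points. It is negative at $2$ and positive at $N$, so its last root $\vartheta$ lies in $(2,N)$. A symmetric integer polynomial in these $m+1$ roots is an integer, which proves (i).

We have $V_m(\zeta_j)=1/(N-\zeta_j)\in(0,2/N]$. Any two of the $\zeta_j$ are separated by a point where $|V_m|=2$, so they are at least $m^{-2}$ apart. Let $U$ be the real polynomial of degree less than $m$ with $U(\zeta_j)=(N-\zeta_j)v_j$. Round its coefficients in the basis $1,V_1,\dots,V_{m-1}$ to the nearest integers, obtaining $\tilde U\in\Z[t]$. Then $|U-\tilde U|\le m$ on $[-2,2]$, so $Q=V_m\tilde U$ satisfies the first bound in (ii).

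Lagrange's formula gives $|U(\vartheta)|\le2mN^2(2Nm^2)^{m-1}$. Together with $|V_i(\vartheta)|\le2(2N)^i$, this gives the second bound.
\end{proof}

Put $\alpha_j=a_j/(32A)$, so that $\sum_j\alpha_j\le1/8$.

\begin{lemma}\label{block}
Let $1\le r\le1+\sqrt d$, and let $G$ be a set of $m$ indices with $w(\omega_j)\le2r$. There are an integer $\kappa\le Cr\Lambda$ and real numbers $\lambda_l,\mu_i$ such that
\begin{equation}\label{zG}
z_G(\xi)=\sum_{i=0}^\kappa\mu_iV_i\Big(\lambda_0+\sum_{l=1}^D\lambda_l\xi_l\Big)
\end{equation}
satisfies $|z_G|\le2^{Cmr\Lambda^2}$ for all $\xi$. Moreover, for $x\notin E$,
\begin{equation}\label{near}
\operatorname{dist}\Big(z_G+\sum_{j\in G}\alpha_j\cos y_j,\ \Z\Big)\le\tau\sum_{j\in G}\Big(2\alpha_j+\frac1{8n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=2C_0r\Lambda$. The Jacobi--Anger formula reads
$$
\cos(Yu)=\tfrac12J_0(2Y)V_0(u)+\sum_{i\ge1}(-1)^iJ_{2i}(2Y)V_{2i}(u),\qquad|u|\le2 ,
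$$
and the Bessel functions satisfy $|J_i(2Y)|\le\min\{1,Y^i/i!\}$. Thus there are $\kappa\le C(Y+\log(1/\tau))\le Cr\Lambda$ and $c_i\in[-1,1]$ with
$$
\Big|\cos(Yu)-\sum_{i=0}^\kappa c_iV_i(u)\Big|\le\tau\quad\text{on }[-2,2].
$$
The numbers $n,D,Y,\kappa,1/\tau$ and $R\sqrt d$ are all at most $2^{C\Lambda}$. We can therefore choose an integer $N$, with $8R\sqrt d\le N\le2^{C\Lambda}$, such that $\delta=2m/N$ satisfies
$$
(D+1)\delta\le\tau/Y,\qquad2(\kappa+1)\delta\le\tau/(8n).
$$
Apply Lemma~\ref{pisot}, indexing the $\zeta_j$ by $j\in G$. It gives $Q_0,\dots,Q_D$ and $U_0,\dots,U_\kappa$ in $\Z[t]$, all at most $2^{Cm\Lambda}$ in absolute value at $\vartheta$, with
$$
|Q_l(\zeta_j)-\theta_{jl}/Y|\le\delta,\qquad|U_i(\zeta_j)-\alpha_jc_i|\le\delta .
$$
For each fixed $\xi$, the polynomials
$$
u(t)=Q_0(t)+\sum_l\xi_lQ_l(t),\qquad\Theta(t)=\sum_{i=0}^\kappa U_i(t)V_i(u(t))
$$
have integer coefficients. Set $z_G=\Theta(\vartheta)$. This has the form \eqref{zG}, and $|z_G|\le2^{Cm\kappa\Lambda}\le2^{Cmr\Lambda^2}$.

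If $x\notin E$, then $|y_j/Y|\le1$ and $|u(\zeta_j)-y_j/Y|\le\tau/Y$. Hence $u(\zeta_j)\in[-2,2]$, and
$$
|\Theta(\zeta_j)-\alpha_j\cos y_j|\le2(\kappa+1)\delta+2\alpha_j\tau .
$$
Now \eqref{near} follows from Lemma~\ref{pisot}(i).
\end{proof}

\subsection*{Step 4: Proof of the desired estimates}

Take $p=1$ for part (a) and $p=d$ for part (b), and put $q=d/p$. We use the following known fact \cite{EPGB}, \cite[Lemma 6]{DM}: for $K\ge1$, the cosine can be approximated on $[-K,K]$ within $\tau$ by a network of constant width and depth $C(\log^2(1/\tau)+\log(2K))$.

\lead{Basic operations.} We describe the network as a program on real registers. A register is carried through a layer by $t=\sigma(t)-\sigma(-t)$. Besides affine maps and the cosine network, we use two operations of constant width and depth.
\begin{itemize}
\item A {\it digit step} takes $t\in[0,1)$ and returns $e=1_{t\ge1/2}$ and $2t-e$. We implement it by
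$$
e=\sigma\big((t-\tfrac12)/\gamma+1\big)-\sigma\big((t-\tfrac12)/\gamma\big),
$$
which is exact unless $\frac12-\gamma<t<\frac12$.
\item A digit $e\in\{0,1\}$ multiplies a register $v\in[-K,K]$ through
$$
ev=\sigma(v-K(1-e))-\sigma(-v-K(1-e)).
$$
\end{itemize}
The registers that get multiplied depend only on $\xi$, so one finite $K$ serves for all of them. For each $x$, the exact program performs finitely many digit steps, so the network agrees with it at $x$ for all small $\gamma$. We can thus fix $\gamma$ so that they agree outside a set $E'$ with $\rho(E')\le\tau^2$. It remains to describe the exact program.

\lead{Encoding and passes.} Apply $b$ digit steps to all coordinates in parallel, and concatenate the digits into $p$ numbers with $qb$ digits each. This takes width $Cd$, depth $Cb$ and $Cdb$ nonzero parameters. The rest of the network has width $Cp$.

A {\it pass} computes $v\,(\lambda_0+\sum_l\lambda_l\xi_l)$ from a register $v$, for prescribed constants $\lambda_l$. It copies the $p$ numbers and reads one digit of each at a time. Each digit is multiplied by $v$ and added, with weight $\lambda_l$, to an accumulator. A pass has depth at most $Cq\Lambda$.

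For $r=1,2,4,\dots$, the {\it shell} of index $r$ consists of the $j$ with $r\le w(\omega_j)<2r$. Let $n_r$ be its size. There are at most $C\Lambda$ nonempty shells, and Lemma~\ref{sample} gives $r\sqrt{n_r}\le CM$. Call a shell large if $n_r\ge q$, and small otherwise.

\lead{Large shells.} Split each large shell into at most $2\sqrt{n_r/q}$ blocks $G$ of size at most $\lceil\sqrt{n_rq}\,\rceil$. By the recurrence \eqref{cheb}, each $z_G$ is computed with $Cr\Lambda$ passes and a constant number of additional registers. The sum $z$ of all the $z_G$ is therefore computed in depth
$$
\sum_r2\sqrt{n_r/q}\cdot Cr\Lambda\cdot Cq\Lambda\le C\Lambda^3M\sqrt q .
$$
By Lemma~\ref{block}, $|z|+1\le2^H$ for all $\xi$, with an integer $H\le C\Lambda^2M\sqrt q$. Applying $H+1$ digit steps to $(\frac12-z+2^H)/2^{H+1}$ leaves the fractional part of $\frac12-z$.

Let $x\notin E$. By \eqref{near}, $z+s\in\Z$ for some $s$ within $\tau/2$ of $\sum\alpha_j\cos y_j$, the sum being over the large shells. Since $|s|<1/2$, the fractional part just computed is $\frac12+s$. The number $32As$ gives $\sum a_j\cos y_j$ over the large shells with error at most $16A\tau$.

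\lead{Small shells.} These contain $n'\le Cq\Lambda$ indices, which we number $1,\dots,n'$. With $\{\cdot\}$ the fractional part, put
$$
k_{jl}=\lfloor2^b\{\theta_{jl}/2\pi\}\rfloor,\qquad k_j=k_{j0}+\sum_lk_{jl}\xi_l .
$$
By the choice of $b$, the integer $k_j$ lies in $[0,4^b)$, and $2\pi2^{-b}k_j$ is within $\tau$ of $y_j$ modulo $2\pi$. One pass computes $\sum_jk_j4^{-bj}$. We recover the $k_j$ one after another, with $2b$ digit steps each, and apply the cosine network to $2\pi2^{-b}k_j$. This gives $\sum a_j\cos y_j$ over the small shells with error at most $8A\tau$, in depth $Cq\Lambda^3$.

\lead{Error and complexity.} Add the two contributions and clip the result to $[-A,A]$. Since $|f|\le A$, clipping does not increase the error. Outside $E\cup E'$, the unclipped output is within $28A\tau$ of $g$, where $4A\tau$ comes from \eqref{trunc}. Therefore
$$
\|f-f_\Phi\|\le\eps/2+28A\tau+2\sqrt2A\tau\le\eps .
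$$
After the encoding, the network has width $Cp$ and depth $C\Lambda^3(M\sqrt q+q)$. The choices $p=1$ and $p=d$ give (a) and (b). \qed

\section{Optimality of the complexity estimate}

\begin{remark}\label{window}
It suffices to prove lower bounds for finite trigonometric sums $g$, with $A$ read as the sum of the moduli of the coefficients. Indeed, let $\hat\psi\ge0$ be smooth, even and supported in the unit ball, with $\psi(0)=1$. Then $g\,\psi(\cdot/T)\in S$. This multiplication increases neither $F$ nor $A$, and it moves frequencies by at most $1/T$. As $T\to\infty$, the product converges to $g$ uniformly on $X$.
\end{remark}

\begin{theorem}\label{lower}
Work on the cube. For every $d\ge1$ and every $n\ge C$ there is $f\in S$, with frequencies $|\omega|\le Cn$ and
$$
A\le C\sqrt n,\qquad B\le C\sqrt{n\log n},\qquad F\le C\sqrt{d\log(dn)},
$$
such that $\|f-f_\Phi\|\le1/10$ implies
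$$
P\ge c\sqrt{nd}/\log n,\qquad\text{and, if $d=1$,}\qquad WL\ge c\sqrt n/\log n .
$$
If $d\ge C\log n$, the frequencies can be taken in $|\omega|\le C\sqrt{\log n}$. There is also $f\in S$, with $A\le1$ and frequencies $|\omega|\le2$, for which error at most $c$ requires $P\ge d/2$.
\end{theorem}

Rescaling $f$ shows that, up to logarithms, Theorem~\ref{main}(a) is optimal jointly in $d$ and $B/\eps$. The same holds for \eqref{barron} when $d\ge C\log(B_1/\eps)$. Since $WL^{1/3}\ge(WL)^{1/3}$, the exponent $1/3$ in Theorem~\ref{main}(b) is also optimal.

\begin{proof}
We compare packing numbers with pseudo-dimension, as in \cite{Siegel,MY}.

{\it Nearly orthogonal cosines.} Suppose first that $d\ge C\log n$, with $C$ large. Put $h=\sqrt{6\ln(8n)/d}\le1/2$ and $q=\lceil e^{d/64}\rceil\ge16$. Two random vectors in $\{\pm h\}^d$ agree in between $d/4$ and $3d/4$ coordinates, except with probability $2e^{-d/8}$. So there is a set $\Omega$ of $nq$ such vectors in which every pair has this property. For distinct $\omega,\omega'\in\Omega$,
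$$
|\langle\cos\omega\cdot x,\cos\omega'\cdot x\rangle|\le\Big(\frac{\sin2h}{2h}\Big)^{d/4}\le e^{-h^2d/6}=\frac1{8n},\qquad\|\cos\omega\cdot x\|^2\ge\frac12 .
$$
For smaller $d$, take $q=16$ and $\Omega=\{\pi\nu e_1:1\le\nu\le16n\}$. In both cases, the Gram matrix of any $2n$ of these cosines has smallest eigenvalue at least $1/4$. Moreover, $w\le C\sqrt{\log n}$ on $\Omega$, and $\log q\ge cd/\log n$.

{\it A packing.} Divide $\Omega$ into $n$ groups of size $q$. A word selects one frequency $\omega_j$ from each group. Greedy selection gives at least $q^n/(2^nq^{n/2})=(q/4)^{n/2}$ words, any two of which differ in at least $n/2$ groups. To each word associate
$$
f=n^{-1/2}\sum_{j=1}^n\pm\cos\omega_j\cdot x .
$$
For any choice of signs, these functions are at mutual distance at least $1/2$. Each is $Cn^{3/2}$-Lipschitz and has period at most $C\sqrt d$ in every variable. Hoeffding's inequality on a grid of $(Cdn)^{Cd}$ points gives signs with $F\le C\sqrt{d\log(dn)}$.

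{\it Counting.} A ReLU architecture with $k\ge2$ parameters, at most $k$ neurons and depth $L$ has pseudo-dimension at most $Ck^2$ \cite{GJ}, and at most $CkL\log k$ \cite{BHLM}. Clipping does not increase pseudo-dimension. In a class of pseudo-dimension $v\ge1$ with values in $[-\sqrt n,\sqrt n]$, a $1/4$-separated subset of $L^2(\rho)$ has at most $n^{Cv}$ elements \cite{Haussler}. Thus one architecture approximates at most $n^{Cv}$ members of our packing within $1/8$.

A network with $P$ nonzero parameters has at most $P$ hidden neurons, after those with no nonzero incoming weight or bias are deleted. There are at most $(P+d+1)^{CP}$ resulting architectures. The logarithm of the number of members that they approximate is at most
$$
CP^2\log n+CP\log(P+d+1)\le C(P^2\log n+P\sqrt d).
$$
For $d=1$ and $WL\le U$, the corresponding bound is $CU^2\log(2U)\log n$. The logarithm of the size of the packing is at least $cn\log q$. Hence some member is approximated by none of the networks with $P\le c\sqrt{nd}/\log n$, nor, when $d=1$, by those with $WL\le c\sqrt n/\log n$. Now apply Remark~\ref{window}.

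For the last claim, take $f=\sin(d^{-1/2}\sum_ix_i)$. By independence, $\langle f,x_i\rangle\ge c/\sqrt d$. If $P<d/2$, then $f_\Phi$ ignores a set $J$ of at least $d/2$ variables. Testing $f-f_\Phi$ against $\sum_{i\in J}x_i$ gives $\|f-f_\Phi\|\ge c$.
\end{proof}

\begin{remark}\label{asym}
For $d=1$ and $\eps=1/10$, the functions of Theorem~\ref{lower} make the right side of \eqref{old} polylogarithmic in $n$, while $WL^{1/3}\ge cn^{1/6}/\log^{1/3}n$. So the logarithmic dependence on $A$ in \eqref{old} can hold only for $\eps$ small depending on $f$. This agrees with the hypothesis of a sufficiently large network in \cite[Theorem 3]{DM}, from which \eqref{old} is derived.
\end{remark}

\chap{Chapter 2: Error-complexity analysis and the uniform norm}

\section{A width estimate}

The networks in \eqref{old} have width greater than $2d+2$. When $d$ is large, sampling gives the dimension-free width $\mathcal O(A^2\eps^{-2})$. We show that one of the two factors $A$ can be replaced by $F$, at the cost of a logarithm or of a frequency moment in the other factor.

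\begin{theorem}\label{width}
Let $0<\eps\le F$.
\begin{enumerate}
\item[(a)] Let $\rho$ be uniform on a convex body $X$, and let $f\in S$ satisfy
$$
A_2:=\int\Var_\rho(\omega\cdot x)\,|\hat f(\omega)|\,d\omega<\infty .
$$
Then there is a network with $\|f-f_\Phi\|\le\eps$ and $W\le CFA_2\,\eps^{-2}+2$.
\item[(b)] On the cube, let $f=\sum_{\nu\in\Z^d}c_\nu e^{i\pi\nu\cdot x}$ be real, with $A=\sum|c_\nu|<\infty$. Choose $R\ge1$ with $\sum_{|\pi\nu|>R}|c_\nu|\le\eps/4$, and put $\Lambda=\log(2dRA/\eps)$. Then there is a network with $\|f-f_\Phi\|\le\eps$ and
$$
W\le C\,\frac{FA}{\eps^2}\Big(1+\ln\frac AF\Big),\qquad L\le C\Lambda^2\frac AF .
$$
In particular, $WL^{1/3}\le C\Lambda^{5/3}F^{2/3}A^{4/3}\eps^{-2}$.
\end{enumerate}
\end{theorem}

Neither width bound involves $d$. On the cube, frequencies bounded by $R$ give $A_2\le R^2A/3$. Part (a) makes no claim about the depth. In part (b), the linear factor $d$ of \eqref{old} is replaced by a power of $\log d$, at the price of a power of $A/F$.

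\section{Proof of the width estimate}

\subsection*{Convex domains}

We need an auxiliary reduction to few linear forms. Gradient-based reductions \cite{ZCPM} involve Poincar\'e constants of conditional measures, which may be large \cite{TWW}. We avoid these by conditioning on a Gaussian observation, as in stochastic localization \cite{Eldan}. A random projection simulates that observation.

\begin{lemma}\label{sketch}
Let $Z$ be uniform on a convex body in $\R^d$, let $\phi$ be $1$-Lipschitz, and let $k\ge1$. There are $G\in\R^{k\times d}$ and a measurable function $h$ with $\E|\phi(Z)-h(GZ)|^2\le C\,\E|Z|^2/k$.
\end{lemma}

\begin{proof}
For $\eta>0$ and an independent standard Gaussian vector $g$, let $h_\eta(y)=\E[\phi(Z)\mid Z+\eta g=y]$. The conditional law of $Z$ is a Gaussian with covariance $\eta^2I$, restricted to a convex set. By the Brascamp--Lieb inequality \cite{BL}, it satisfies $\Var\psi\le\eta^2\E|\nabla\psi|^2$. Since $\nabla h_\eta=\eta^{-2}\operatorname{Cov}(\phi(Z),Z\mid y)$, the function $h_\eta$ is $1$-Lipschitz. Applying the inequality to $\phi-h_\eta(y)$ and to its square gives
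\begin{equation}\label{four}
\E|\phi(Z)-h_\eta(Z+\eta g)|^4\le5\eta^4 .
\end{equation}

Let $G$ have independent standard Gaussian entries. Put $e=Z/|Z|$, $\chi=|Ge|$ and $s=|GZ|/k$. Then $\chi^2$ is chi-squared with $k$ degrees of freedom and is independent of $Z$. Moreover,
$$
k^{-1}G^\top GZ=(\chi^2/k)Z+sg_1,
$$
where, given $(Z,\chi)$, the vector $g_1$ is standard Gaussian on $e^\perp$.

Let $\eta_j=2^j(\E|Z|^2/k)^{1/2}$, and let $J$ be the least $j\ge0$ with $s\le\eta_j$. Borell's inequality \cite{Borell} gives $\E|Z|^6\le C(\E|Z|^2)^3$. Hence $\E s^6\le C\eta_0^6$ and $\Pr(J=j)\le C2^{-6j}$. Take independent standard Gaussians $g_2\in\R^d$ and $\gamma\in\R$, and define
$$
Y=k^{-1}G^\top GZ+(\eta_J^2-s^2)^{1/2}g_2,\qquad g=\eta_J^{-1}(I-ee^\top)Y+\gamma e .
$$
Then $g$ is standard Gaussian and independent of $(Z,J)$. The vector $Y-Z-\eta_Jg$ equals $e$ times
$$
(\chi^2/k-1)|Z|+(\eta_J^2-s^2)^{1/2}g_2\cdot e-\eta_J\gamma ,
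$$
so its mean square is at most $2\eta_0^2+2\E\eta_J^2\le C\eta_0^2$. By Cauchy--Schwarz and \eqref{four},
$$
\E|\phi(Z)-h_{\eta_J}(Z+\eta_Jg)|^2\le\sum_j\Pr(J=j)^{1/2}\sqrt5\,\eta_j^2\le C\eta_0^2 .
$$
The Lipschitz property now gives $\E|\phi(Z)-h_{\eta_J}(Y)|^2\le C\eta_0^2$. Fix values of $G$ and $g_2$ for which this bound holds. Then $J$ and $Y$ are functions of $GZ$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{width}(a).} The matrix $\Sigma=\int\omega\omega^\top|\hat f|\,d\omega$ is finite and positive definite. For every vector $u$ we have $\|\partial_u^2f\|_\infty\le u^\top\Sigma u$. Landau's inequality $\|h'\|_\infty^2\le2\|h\|_\infty\|h''\|_\infty$ on $\R$, applied along lines, gives
$$
|u\cdot\nabla f(x)|^2\le2F\,u^\top\Sigma u .
$$
This is where the uniform norm enters. Let $\bar x$ be the centroid of $X$. The function $z\mapsto f(\bar x+\Sigma^{-1/2}z)$ is $\sqrt{2F}$-Lipschitz, and $Z=\Sigma^{1/2}(x-\bar x)$ has $\E|Z|^2=A_2$.

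By Lemma~\ref{sketch}, $f$ is within $\eps/2$ of a function of $k=\lceil CFA_2/\eps^2\rceil$ linear forms. Continuous functions are dense in $L^2$, and ReLU networks of width $k+1$ approximate every continuous function uniformly on compact subsets of $\R^k$ \cite{HS}. The linear forms are absorbed into the first layer. \qed

\subsection*{Periodic targets}

\noindent{\it Proof of Theorem~\ref{width}(b).} Put $\delta=\eps^2/(16A)$ and $\Gamma=\{\nu:|c_\nu|\ge\delta,\ |\pi\nu|\le R\}$. Then $|\Gamma|\le16A^2/\eps^2$. By Parseval's identity, the part of the series indexed by $\Gamma$ is within $\sqrt{\delta A}+\eps/4=\eps/2$ of $f$.

Let $\nu_1,\dots,\nu_k\in\Gamma$ be a basis of the real span of $\Gamma$. The bound on $k$ that follows is a case of Sanders' variant of Chang's theorem \cite[Theorem 2.2]{Sanders}; we include the short proof. Consider the polynomial
$$
\psi(t)=\int f(x)\prod_{j=1}^k\big(1+t\cos(\pi\nu_j\cdot x+\arg c_{\nu_j})\big)\,d\rho=\sum_i\psi_it^i .
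$$
The sums $\sum_je_j\nu_j$ with $e_j\in\{0,\pm1\}$ are distinct. Consequently, the product is a probability density for $|t|\le1$, and
$$
\sup_{[-1,1]}|\psi|\le F,\qquad\sum_i2^i|\psi_i|\le A,\qquad\psi_1=\sum_j|c_{\nu_j}|\ge k\delta .
$$
The truncation of $\psi$ at degree $\ell=1+\lceil\log(A/F)\rceil$ is bounded by $2F$ on $[-1,1]$. Bernstein's inequality gives $\psi_1\le2F\ell$, so $k\le32\ell FA/\eps^2$.

The network computes the $k$ forms $\nu_j\cdot x$ in its first layer and carries them forward. The phase of every term indexed by $\Gamma$ is an affine function of these forms, bounded by $R\sqrt d+\pi$. Evaluate $\lceil FA/\eps^2\rceil$ cosines at a time, each within $\eps/(2A)$, and add them to an accumulator. This takes at most $\lceil16A/F\rceil$ rounds of depth $C\Lambda^2$. \qed

\section{Optimality of the width estimate}

\begin{theorem}\label{wlower}
Let $s,q\ge1$ and $N\ge2$ be integers with $m=N^sq\ge C$, and let $d\ge m+s$. On the cube there is a $2$-periodic trigonometric polynomial $f$ with
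$$
F\le1,\qquad A\le N^s,\qquad A_2\le CsN^{s+2},
$$
such that every network with at most $cm/\sqrt{\log m}$ neurons in its first hidden layer has
$$
\|f-f_\Phi\|^2\ge c\,(2/3)^s\,q^{-1}(\log m)^{-5/2}.
$$
\end{theorem}

Let $\eps^2$ be half of the last bound. For $s=1$ we have $FA\eps^{-2}\le Cm\log^{5/2}m$, and $N$ and $q$ vary independently. So the width in Theorem~\ref{width}(b) is optimal up to logarithms, whatever the depth. For $N=2^s$ we have $FA_2\eps^{-2}\le m\,2^{C\sqrt{\log m}}$. By Remark~\ref{window}, the width in Theorem~\ref{width}(a) is optimal up to a factor $m^{o(1)}$.

\begin{proof}
We use a smooth form of the addressing function from Boolean analysis. The Fej\'er kernel $K(t)=\sum_{|\nu|<N}N^{-2}(N-|\nu|)e^{i\pi\nu t}$ is nonnegative, and its coefficients sum to one. It satisfies $\sum_{a=0}^{N-1}K(t-2a/N)=1$, and its mean square is at least $2/(3N)$. For $a\in\{0,\dots,N-1\}^s$, put $\phi_a(v)=\prod_{i=1}^sK(v_i-2a_i/N)$. Using $s$ coordinates $v$ and $m$ further coordinates $y_{a,i}$, define
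$$
f=\frac1q\sum_a\phi_a(v)\sum_{i=1}^q\cos\pi y_{a,i}.
$$
The bounds on $F$, $A$ and $A_2$ follow directly. Let the first layer have $k$ neurons, and clip the output to $[-1,1]$.

Put $\eta=(8\ln m)^{-1/2}$. On $[-1,1]$, the uniform density dominates $\eta$ times the density of $N(0,\eta^2)$. So the uniform law is within $2m^{-4}$, in total variation, of a mixture that has the component $N(0,\eta^2)$ with weight $\eta$. Giving each $y$-coordinate this mixture law changes the squared error by at most $Cm^{-3}$.

Condition on the set $J$ of coordinates drawn from the Gaussian component, and on all coordinates outside $J$, including $v$. Then $y_J=\eta g$ with $g$ standard Gaussian. The output is a function of $\Pi g$, where $\Pi$ is an orthogonal projection of rank at most $k$ that depends only on $J$. Let $\Delta$ be the diagonal matrix with entry $\phi_a(v)$ at $(a,i)\in J$. Put
$$
H=\Delta-\Pi\Delta\Pi,\qquad T=g^\top Hg-\operatorname{tr}H .
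$$
Since $\Pi H\Pi=0$, we have $\E[T\mid\Pi g]=0$. Also $\E T^2=2\|H\|_{\rm HS}^2$ and $\operatorname{tr}(\Delta H)=\|H\|_{\rm HS}^2$. The identity $\E[(g_1^2-1)\cos\lambda g_1]=-\lambda^2e^{-\lambda^2/2}$ gives $|\E fT|\ge cq^{-1}\eta^2\|H\|_{\rm HS}^2$. By Cauchy--Schwarz, the conditional squared error is at least
$$
cq^{-2}\eta^4\|H\|_{\rm HS}^2\ge cq^{-2}\eta^4\sum_{l\in J}(1-\Pi_{ll})\Delta_{ll}^2 .
$$
Average first over $v$ and then over $J$, using $\E|J|=\eta m$. For $k\le\eta m/2$, the result is at least
$$
cq^{-2}\eta^4\Big(\frac2{3N}\Big)^s(\eta m-k)\ge c\,\eta^5(2/3)^sq^{-1}.
$$
Since $(3/2)^sq\le m$, this dominates the correction $Cm^{-3}$.
\end{proof}

\chap{Chapter 3: Further reading and concluding remarks}

The networks of Theorem~\ref{main} have very large weights and need very high precision. Discontinuous dependence on the target and high precision are familiar features of super-convergence; see \cite{Yar,Siegel} for the smooth case. The theorem describes expressive power and does not give a stable numerical method.

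Three gaps remain. If only $A$ is controlled and frequencies of size $\sqrt d$ are allowed, the optimal parameter count is placed only between $d+\sqrt d\,A/\eps$ and $dA/\eps$, up to logarithms. The factor $d$ in the bound on $WL^{1/3}$ is not shown to be optimal. Finally, it would be useful to prove Theorem~\ref{width}(a) with a logarithmic frequency moment and an explicit depth.

\end{document}
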